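# A Short Proof of Single-Slot Optimality for Poisson Spot Instances under Low Target Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhuyan, Bhatia, Kodialam and Lakshman schedule a stream of jobs on spot instances (cost $1$, arrival rate $\mu$) and on-demand instances (cost $k$) under a mean delay bound $\delta$. Their main theorem says that, for small $\delta$, a queue of length one is optimal and costs $k-(k-1)\mu\delta$ per job. It is stated for arbitrary renewal streams, and in that generality it is false. For Poisson spots and any independent renewal job stream, we prove its conclusion for all $0<\delta\le\mathbb E[\min(A,S)]$, where $A$ and $S$ are the job and spot inter-arrival times. The proof follows one job and uses memorylessness. It needs neither a stationary distribution nor Little's law. For Poisson spots, both parts of the conclusion fail at every larger $\delta$. The Poisson process is also the only renewal spot process for which the printed theorem holds for Poisson jobs of every rate.

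## I. Introduction

A cloud user can pay full price for an on-demand instance or wait for a much cheaper spot instance. When jobs are sensitive to delay, the question is how much money a given amount of waiting can save.

Wu et al. [2] study this question for one job with a deadline. Bhuyan et al. [1] pose it for a stream of jobs. In their model, jobs and spots have inter-arrival times $A$ and $S$, with means $1/\lambda$ and $1/\mu$. Their main optimality result is the following.

> **The Claim** ([1, Theorem 2]). For every $0<\delta\le\delta_0:=\mathbb P(A\le S)/\lambda$, the least cost per job is $k-(k-1)\mu\delta$, and a single-slot queue with a suitable maximal wait-time distribution attains it.

The argument in [1] first derives a cost formula from renewal limits and dominated convergence. It then applies Little's law and compares steady-state queue-length distributions. The existence of a suitable wait-time distribution is asserted along the way.

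That argument uses one symbol $\pi$ for three distributions: the queue length seen by spots, the queue length seen by jobs, and its time average. These agree when both streams are Poisson, because Poisson arrivals see time averages (PASTA) [3]. In general they differ. **The Claim is false in its printed generality, so what we prove is a corrected statement.**

***Main Contributions:*** For Poisson spots, we show that a job gets a spot with probability $\mu$ times its expected time at the head of the queue (Theorem 1). A few more lines give the conclusion of the Claim for every renewal job stream and all $0<\delta\le\mathbb E[\min(A,S)]$ (Theorem 2). These two theorems are the entire proof. They use no result from [1], no renewal theorem, no Little's law and no PASTA. They also allow a larger class of competing policies than [1] does.

Section IV, which the proof does not need, justifies both corrections. For Poisson spots, our range of $\delta$ is exact (Theorem 3). For every other renewal spot process, the Claim fails for some Poisson job stream (Theorem 4).

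## II. Model and Preliminaries

### A. Analytical model

Jobs and spots arrive as independent renewal processes with rates $\lambda,\mu\in(0,\infty)$. Job $j$ arrives at time $t_j$. Jobs wait in a first-come-first-served queue, which starts empty. An arriving spot takes the head job at cost $1$, and is lost if the queue is empty. At any time, the scheduler may send a job to an on-demand instance at cost $k>1$. Simultaneous events are handled one at a time, with spots first and jobs in order of index.

A *policy* may base its decisions on the job arrival times, independent random choices, and the spots seen so far. This includes the class $\mathcal P$ of [1], to which the Claim refers. In $\mathcal P$, a job that finds $n$ others joins with probability $q_n$. It then draws an independent maximal wait-time $X\in[0,\infty]$, whose law may depend on $n$, and leaves for on-demand service if $X$ expires. A policy is *single-slot* if it never holds two jobs.

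| Notation | Meaning |
|---|---|
| $C_j$ | cost of job $j$ |
| $H_j$ | time job $j$ spends at the head of the queue |
| $B_j$ | time job $j$ spends behind other jobs |
| $T_j=H_j+B_j$ | delay of job $j$ |
| $a$ | $\mathbb E[e^{-\mu A}]$ |
| $\delta^*$ | $(1-a)/\mu$ |

We write $\mathbb E[C]=\lim_n\frac1n\sum_{j\le n}\mathbb E[C_j]$, and define $\mathbb E[T]$ and $\mathbb E[B]$ in the same way. As in [1], we work in steady state, by which we mean only that $\mathbb E[C]$ and $\mathbb E[T]$ exist. A policy is *feasible* if $\mathbb E[T]\le\delta$. The goal is to minimize $\mathbb E[C]$ over feasible policies.

### B. Cost per job for Poisson spots

If $R\sim\mathrm{Exp}(\mu)$ and $y\in[0,\infty]$, then

$$\mathbb P(R\le y)=1-e^{-\mu y}=\mu\,\mathbb E[\min(R,y)].\tag{1}$$

In particular, for Poisson spots, $a=\mathbb P(A\le S)$ and $\delta^*=\mathbb E[\min(A,S)]$.

**Theorem 1.** *Let the spots be Poisson. Under any policy, job $j$ gets a spot with probability $\mu\,\mathbb E[H_j]$. Consequently, every feasible policy satisfies*

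$$\mathbb E[C]=k-(k-1)\,\mu\,\big(\mathbb E[T]-\mathbb E[B]\big).\tag{2}$$

Thus waiting at the head buys savings at a fixed rate, and waiting behind another job buys nothing.

*Proof.* If job $j$ never reaches the head, it gets no spot and $H_j=0$. Otherwise, let $\tau$ be the stopping time at which it reaches the head. Condition on the job stream, the scheduler's random choices, and the spots up to $\tau$. These determine the further time $y\in[0,\infty]$ that the job would stay if no more spots came.

By memorylessness, the time $R$ from $\tau$ to the next spot is still $\mathrm{Exp}(\mu)$. Until that spot arrives, the system runs as if none were coming. Hence $H_j=\min(R,y)$, and the job gets a spot exactly when $R\le y$. Apply (1) and remove the conditioning. Averaging over $j$, with $H_j=T_j-B_j$, shows that $\mathbb E[B]$ exists and gives (2). ∎

## III. Optimal Scheduling under Low Target Delay $\delta$

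### A. Optimal queue length and wait-time distribution

By (2), it suffices to spend the whole delay budget without ever holding a second job.

**Theorem 2.** *Let the spots be Poisson, let the jobs be any independent renewal process, and let $0<\delta\le\delta^*$. Then the least cost per job is*

$$k-(k-1)\mu\delta .$$

*A single-slot policy in $\mathcal P$ attains it, with $X\sim\mathrm{Exp}(\phi)$ for some $\phi\ge0$, where $\phi=0$ means $X=\infty$. A feasible policy is optimal if and only if $\mathbb E[T]=\delta$ and $\mathbb E[B]=0$.*

The last sentence makes the optimality strict: any policy whose jobs spend positive mean time behind other jobs costs more.

*Proof.* By (2), every feasible policy costs at least $k-(k-1)\mu\delta$, with equality exactly when $\mathbb E[T]=\delta$ and $\mathbb E[B]=0$. Single-slot policies have $\mathbb E[B]=0$, so it remains to find one with delay $\delta$.

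Take $q_0=1$, $q_1=0$ and $X\sim\mathrm{Exp}(\phi)$, and put $\nu=\mu+\phi$. Just after any job arrival, the slot is occupied. By memorylessness, its occupant leaves after a further $\mathrm{Exp}(\nu)$ time. The next job therefore finds the slot free with probability $1-\mathbb E[e^{-\nu A}]$, and in that case waits $1/\nu$ on average. So every job $j\ge2$ has

$$\mathbb E[T_j]=\frac{1-\mathbb E[e^{-\nu A}]}{\nu}.\tag{3}$$

The right side is continuous in $\nu$, equals $\delta^*$ at $\nu=\mu$, and tends to $0$ as $\nu\to\infty$. Hence it equals $\delta$ for some $\phi\ge0$. ∎

### B. Common job distributions

We now compare $\delta^*$ with the printed threshold $\delta_0$.

**Corollary 1.** *If the spots are Poisson and $a\le\lambda/(\lambda+\mu)$, the Claim holds as printed. This covers Poisson jobs, periodic jobs, and gamma inter-arrival times of shape $m\ge1$.*

*Proof.* The condition says that $\delta_0=a/\lambda\le(1-a)/\mu=\delta^*$, so Theorem 2 applies. With $x=\mu/\lambda$, it reads $1/a\ge1+x$. In the three listed cases, $1/a$ equals $1+x$, $e^x$ and $(1+x/m)^m$, respectively. ∎

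**Remark 1.** When both streams are Poisson, (3) equals $1/(\lambda+\nu)$. Then $\delta_0=\delta^*=1/(\lambda+\mu)$ and $\phi=1/\delta-\lambda-\mu$. This is the rate in [1, Remark 2], which already considers exponential wait-times.

## IV. Necessity of the Two Corrections

Let $\sigma$ be the long-run probability that a job gets a spot, so that $\mathbb E[C]=k-(k-1)\sigma$. The Claim says that the largest feasible $\sigma$ is $\mu\delta$.

### A. Scheduling under high target delay

**Theorem 3.** *Let the spots be Poisson, let the jobs be any independent renewal process, and let $\delta>\delta^*$. Then:*

1. *Every feasible policy has $\sigma\le\mu(\delta+\delta^*)/2<\mu\delta$.*
2. *Some feasible two-slot policy in $\mathcal P$ costs strictly less than every single-slot policy.*

*Hence, for Poisson spots, the Claim holds if and only if $a\le\lambda/(\lambda+\mu)$.*

*Proof.* Call the first spot after $t_j$ the *first spot* of job $j$. Consecutive jobs have different first spots with probability $1-a=\mu\delta^*$, and each spot serves at most one job. So, among the first $n$ jobs, the expected number served by their first spot is at most $1+(n-1)\mu\delta^*$.

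A job served by a later spot was behind another job when its first spot came. Condition as in Theorem 1, now at time $t_j$. Let $R$ be the time to the next spot, and let $y$ be the time job $j$ would spend behind others if no more spots came. Service by a later spot requires $R\le y$, and $B_j\ge\min(R,y)$ always holds. By (1), such service has probability at most $\mu\,\mathbb E[B_j]$. Adding the two cases gives

$$\sigma\le\mu\delta^*+\mu\,\mathbb E[B].\tag{4}$$

Theorem 1 gives $\sigma=\mu\,\mathbb E[T]-\mu\,\mathbb E[B]$. Adding this to (4) proves part 1.

For part 2, inequality (4) shows that single-slot policies have $\sigma\le\mu\delta^*$. Now take $X=\infty$ and

$$q_0=1,\qquad q_1=\varepsilon:=\min\{1,\ \mu(\delta-\delta^*)/2\},\qquad q_2=0.$$

The queue lengths seen by jobs form a finite Markov chain, so the long-run averages exist. A job joins behind another with probability at most $\varepsilon$, and then stays behind for mean time $1/\mu$. Thus $\mathbb E[B]\le\varepsilon/\mu$. The policy is feasible because, by (4),

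$$\mathbb E[T]=\sigma/\mu+\mathbb E[B]\le\delta^*+2\varepsilon/\mu\le\delta .$$

Just after job $j\ge2$ arrives, the queue is nonempty. It holds two jobs with probability at least $a\varepsilon$, since $(t_{j-1},t_j]$ contains no spot with probability $a$. Let $p>0$ be the probability that $(t_j,t_{j+1}]$ contains at least two spots. The expected number of spot services in this interval is at least $(1-a)+a\varepsilon p$. Hence $\sigma\ge\mu\delta^*+a\varepsilon p>\mu\delta^*$.

Finally, $a>\lambda/(\lambda+\mu)$ means $\delta_0>\delta^*$, so the Claim then fails at $\delta=\delta_0$. Corollary 1 gives the other direction. ∎

**Remark 2.** For a concrete counterexample, take Poisson spots with $\mu=1$, and let $A$ be gamma with shape $1/2$ and mean $4$. Then $a=1/3$, $\delta^*=2/3$ and $\delta_0=4/3$. At $\delta=\delta_0$, the Claim gives the cost $1-(k-1)/3$. This is impossible, since every job costs at least $1$.

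### B. Other spot distributions

**Theorem 4.** *Let the jobs be Poisson with rate $\lambda$, and let the spots be any independent renewal process. If the Claim holds, then $\mathbb E[e^{-\lambda S}]=\mu/(\lambda+\mu)$. Hence the Claim holds for Poisson jobs of every rate if and only if $S\sim\mathrm{Exp}(\mu)$.*

*Proof.* Consider a single-slot policy in $\mathcal P$, and treat declining to join the empty queue as drawing $X=0$. Every spot leaves the queue empty. The intervals between spots are therefore IID cycles, with $\lambda/\mu$ jobs each on average. By the renewal-reward theorem [4, Section 3.6], the long-run mean per job of spot services, or of delay, is the mean total per cycle divided by $\lambda/\mu$.

A cycle can end in a spot service only if it contains a job arrival, which has probability $\mathbb P(A\le S)=\lambda\delta_0$. Thus $\sigma\le\mu\delta_0$.

The policy $X=\infty$ attains this bound. Its mean total delay per cycle is

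$$\mathbb E[S-\min(A,S)]=1/\mu-\delta_0,$$

by (1) with $\lambda$ in place of $\mu$. Its delay per job is therefore $D=(1-\mu\delta_0)/\lambda>0$.

Every single-slot policy in $\mathcal P$ that attains the bound has this same delay. To see this, take $X$ and $S$ independent and suppose $\mathbb P(X<S)>0$. With positive probability, a cycle then contains exactly one arrival, and that job leaves before the spot. This makes $\sigma<\mu\delta_0$. So attaining the bound forces $X\ge S$ almost surely, and the policy behaves as if $X=\infty$.

The Claim at $\delta=\delta_0$ requires a feasible single-slot policy with $\sigma=\mu\delta_0$. Hence $D\le\delta_0$. The Claim therefore also applies at $\delta=D$, where the policy $X=\infty$ is feasible, and gives $\mu\delta_0\le\mu D$. So $D=\delta_0$, which means $\delta_0=1/(\lambda+\mu)$. Since $\lambda\delta_0=1-\mathbb E[e^{-\lambda S}]$, the stated identity follows.

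If the identity holds for every $\lambda>0$, then $S\sim\mathrm{Exp}(\mu)$ by uniqueness of Laplace transforms. Corollary 1 gives the converse. ∎

**Remark 3.** Shrinking the range of $\delta$ cannot repair the formula for general spots. Take $S\equiv1$ and Poisson jobs of rate $1$, with $q_0=q$, $q_1=0$ and $X=\infty$. In each cycle, the first job willing to join arrives after an $\mathrm{Exp}(q)$ time. Hence

$$\sigma=1-e^{-q},\qquad \mathbb E[T]=1-\frac{1-e^{-q}}{q}.$$

As $q\to0$, we have $\mathbb E[T]\to0$ and $\sigma/\mathbb E[T]\to2$. The Claim would bound this ratio by $\mu=1$.

## V. Related Work

The model, the single-slot conclusion and the formula $k-(k-1)\mu\delta$ are due to Bhuyan et al. [1]. So is the insight that a second waiting job uses up delay without adding savings. We know of no other treatment of their theorem.

Threshold admission control goes back to Naor [5]. Lazar [6] maximizes throughput under a delay bound in the $M/M/1$ queue. Ma and Makowski [7] treat a discrete-time version by Lagrangian arguments and dynamic programming. Che and Tercieux [8] prove that cutoff policies are optimal in birth-and-death queues where agents may also be removed. These works cover general thresholds but assume Markovian arrivals.

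Our ingredients are classical. Theorem 1 is a one-job form of the rate argument behind PASTA [3]. It mirrors the rule that, with exponential patience, the abandonment probability is the patience rate times the mean wait [9]. The blocking probability $\mathbb E[e^{-\nu A}]$ in (3) is the one-server case of Palm's loss formula [10]. Melamed and Whitt [11] study when arrivals see time averages, and Theorem 4 is in the spirit of the anti-PASTA results [12].

## VI. Final Thoughts

For Poisson spots and renewal jobs, single-slot optimality follows from one identity for the exponential distribution. It holds exactly when $\delta\le\mathbb E[\min(A,S)]$. For any other renewal spot process, the printed theorem fails for some Poisson job stream. We have not determined the optimal policy for such spots, nor whether the printed statement happens to hold for some of them with particular job streams.
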